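# Can a stationary process have a spatial spectrum that varies with location?

Claude

*Autonomous unpublished manuscript*

SUMMARY

A spatial spectrum is a family of spectral densities $f_x$ indexed by location. It defines a process when $f_x^{1/2}$ is used as the amplitude of a spectral representation. Spectral tests for stationarity examine whether $f_x$ depends on $x$. We ask whether a spectrum that does depend on $x$ can nevertheless produce a stationary covariance. On the whole of $\mathbb R^d$, in every dimension, we prove that it cannot if the spectrum is positive and smooth with power-law tails, uniformly in location. The conclusion is exact and requires no slow variation. On the line and the plane, for Matérn, Gaussian and related covariances, it is enough that the amplitudes be bounded in a Sobolev space of order greater than one in frequency.

The answer is reversed on a lattice and on a bounded region. There, every Matérn covariance is generated by smooth spectra that vary by a fixed amount, arbitrarily slowly. For spectra with common smoothness bounds, this ambiguity disappears away from the boundary under shrinking asymptotics. We also show that finite mixtures of Matérn processes with compactly supported kernels have exact spatial spectra, in fact infinitely many.

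Key words: Aliasing, evolutionary spectrum, identifiability, Matérn covariance, shrinking asymptotics, stationarity.

## 1 Introduction

Fuentes (2002, 2005) extended the evolutionary spectrum of Priestley (1965) to spatial processes. Following Priestley and Subba Rao (1969), she tested stationarity by comparing the spectra at several locations. This identifies two statements: that the covariance is invariant under translation, and that the spatial spectrum is the same everywhere. The second clearly implies the first. We study the converse.

Evolutionary spectra are known not to be unique when complex amplitudes are allowed. Two remedies are standard. One is to impose causality, which leads to the Wold–Cramér spectrum (Mélard and Herteleer-de Schutter, 1989) and relies on the ordering of time. The other is to rescale, so that the regions of approximate stationarity grow with the sample size. The limiting spectrum is then unique (Dahlhaus, 1996, 2012). Fuentes declines to rescale, because in spatial problems these regions are geographic and do not grow. Her framework therefore calls for a result about one fixed process.

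Spatial models usually take the amplitude to be the nonnegative square root of the spectrum. The closest work we know on whether this restores uniqueness is that of Benowitz, Shields and Deodatis (2015). They recovered evolutionary spectra from covariances numerically, and reported evidence, without proof, of uniqueness under some conditions. To our knowledge, the question has not been settled even for a stationary covariance.

We prove exact uniqueness in that case, under the conditions of Section 3, and show that it depends on the index set. It holds on $\mathbb R^d$, and fails on every lattice $\Delta\mathbb Z^d$ and every bounded region. Thus both limits in the shrinking asymptotics of Fuentes, a finer grid and a larger region, are needed for constancy of the spectrum to be a property of the covariance.

Section 2 fixes the representation. Section 3 gives the uniqueness results and Section 4 the counterexamples. Section 5 applies them to the test for stationarity and to kernel mixtures. Section 6 lists what remains open. Proofs are in the Appendix.

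## 2 Representation of the process

### 2.1 Spatial spectra

A *spatial spectrum* is a family $\{f_x: x\in\mathbb R^d\}$ of nonnegative, even, integrable functions of the frequency $\omega\in\mathbb R^d$. We put $\phi_x=f_x^{1/2}$ and

$$Z(x)=\int e^{ix\cdot\omega}\phi_x(\omega)\,dY(\omega),$$

where $Y$ has orthogonal increments and $E|dY(\omega)|^2=d\omega$. The covariance is

$$C(x,y)=\int e^{i(x-y)\cdot\omega}\phi_x(\omega)\phi_y(\omega)\,d\omega. \tag{1}$$

It is *stationary* if it depends only on $x-y$. It is *uniformly modulated* if $C(x,y)=c(x)c(y)C_0(x-y)$ for some positive function $c$.

Write $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$. Let $S^m$ be the class of smooth functions $a(x,\omega)$ such that

$$|\partial_x^i\partial_\omega^ja|\le K_{ij}\langle\omega\rangle^{m-|j|}$$

for all multi-indices $i,j$, and let $S^{-\infty}=\bigcap_mS^m$. The Matérn densities are the positive multiples of $(\alpha^2+|\omega|^2)^{-\nu-d/2}$, with $\alpha,\nu>0$.

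### 2.2 Relation to other approaches

Formula (1) is equation (5) of Fuentes (2002) with a nonnegative amplitude. This is the amplitude used in the proof of her Theorem 1, and it allows a parametric model for $f_x$ to specify a covariance. The same construction underlies the models of Pintore and Holmes (2004) and Stein (2005).

The kernel mixtures of Fuentes (2001) have covariance

$$\sum_{i=1}^M\kappa(x-z_i)\,\kappa(y-z_i)\,C_i(x-y), \tag{2}$$

where the $C_i$ are stationary. We compare (2) with (1) in Section 5.

## 3 Identifying the spectrum of a stationary process

### 3.1 Smooth spectra

We call a spatial spectrum *regular* if $f_x(\omega)=\langle\omega\rangle^{-\tau(x)}g(x,\omega)$, where:

A.1 The function $\tau$ is smooth and bounded, all its derivatives are bounded, and $\inf\tau>d$.

A.2 The function $g$ belongs to $S^0$, and $\inf g>0$.

**Theorem 1**

*Let $d\ge1$, and let $\{f_x\}$ be a regular spatial spectrum with covariance (1) on $\mathbb R^d$. Then:*

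- *(i) $C$ is stationary if and only if $f_x$ does not depend on $x$.*
- *(ii) $C$ is uniformly modulated if and only if $f_x(\omega)=c(x)^2f(\omega)$ for some $c$ and $f$.*
- *(iii) $C$ is stationary and isotropic if and only if $f_x(\omega)$ is a function of $|\omega|$ alone.*

Conditions A.1 and A.2 are a smooth, uniform version of the tail assumption of Fuentes. They hold for Matérn spectra whose three parameters stay in a compact subset of $(0,\infty)$ and have bounded derivatives of all orders. They place no restriction on the shape of a positive smooth spectrum at low frequencies, and they do not require the derivatives in $x$ to be small.

The idea of the proof is as follows. Because the amplitudes are real, variation in $x$ moves equal amounts of power from $\omega$ to $\omega+\theta$ and to $\omega-\theta$. A rapidly increasing convex weight, of the kind used in Carleman estimates, detects such symmetric spreading. Stationarity provides an isometry between two representations, and this isometry leaves no room for the spreading.

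### 3.2 Rough spectra

In dimensions one and two, smoothness in $x$ and tail conditions on $f_x$ can be dropped, at the price of a condition on the covariance. We assume:

B.1 The spectral density $f$ is positive and twice continuously differentiable. For some $0<\beta<1$, the Hessian of $f^{-\beta}$ is positive definite everywhere.

B.2 For some $s>1$, the amplitudes $\phi_x$, $x\in\mathbb R^d$, form a bounded set in the Sobolev space $H^s(d\omega)$.

**Theorem 2**

*Let $d\le2$, and assume B.1 and B.2. If $C(x,y)=\int e^{i(x-y)\cdot\omega}f(\omega)\,d\omega$ for all $x,y\in\mathbb R^d$, then $f_x=f$ almost everywhere, for every $x$.*

Condition B.1 holds for the Gaussian covariance. It holds for every Matérn covariance with $1/(2\nu+d)<\beta<1$. Condition B.2 says that the moving average kernels of $Z$ have uniformly bounded mean-square moments of order $2s$. Every regular spectrum satisfies it.

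### 3.3 Shrinking asymptotics

Let $D_n=\Delta_n\{0,\dots,n\}^d$, where $\Delta_n\to0$ and $n\Delta_n\to\infty$.

**Corollary 1**

*Let $f^{(n)}$ be spatial spectra satisfying A.1 and A.2 with bounds independent of $n$, and let $C_n$ be their covariances. Suppose that*

$$\max\{|C_n(x,y)-C_n(x',y')|:\ x,y,x',y'\in D_n,\ x-y=x'-y'\}\to0.$$

*Then $\int|f^{(n)}_{x_n}-f^{(n)}_{y_n}|\,d\omega\to0$ for all $x_n,y_n\in D_n$ whose distances from the boundary of $[0,n\Delta_n]^d$ tend to infinity.*

## 4 Stationary processes with varying spectra

Put $\mathbf u=(1,0,\dots,0)$. We say that a spatial spectrum *has scale $T$* if

$$\sup_x\int|\nabla_x\phi_x|^2d\omega\le K/T^2.$$

For a given spacing $\Delta$, write $[g](\omega)=\sum_{Q\in\mathbb Z^d}g(\omega+2\pi Q/\Delta)$. Thus $[f_x]$ is the aliased spectrum.

**Theorem 3**

*Let $d\ge1$, and let $C_0$ be a Matérn covariance. The following hold with constants $K,c>0$ that depend only on $C_0$ and, in (i), on $\Delta$.*

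- *(i) Let $T$ be a positive multiple of $\Delta$. There is a regular spectrum of scale $T$ such that $C(x,y)=C_0(x-y)$ for all $x,y\in\Delta\mathbb Z^d$, while*
$$\int_{[-\pi/\Delta,\pi/\Delta]^d}\big|[f_0]-[f_{T\mathbf u}]\big|\,d\omega\ge c.$$
- *(ii) Let $T\ge1$, and let $D$ be a bounded set containing $0$ and $T\mathbf u$. There is a regular spectrum of scale $T$ such that $C(x,y)=C_0(x-y)$ for all $x,y\in D$, while $\int|f_0-f_{T\mathbf u}|\,d\omega\ge c$.*
- *(iii) For all large $T$ there is a tapered version $C_T$ of $C_0$, whose density satisfies B.1, and a spectrum of scale $T$ such that $C(x,y)=C_T(x-y)$ on all of $\mathbb R^d$, while $f_xf_y=0$ whenever $|x-y|\ge2T$. Every Sobolev norm of $\phi_x$ is locally bounded in $x$.*

In (i) even the aliased spectrum varies, so the ambiguity goes beyond ordinary aliasing. Part (iii) shows that the uniformity in B.2 cannot be dropped. In (i) and (ii), the bounds in A.2 depend on $T$ and $D$.

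The cancellation in (i) resembles that in quadrature mirror filters (Esteban and Galand, 1977). Part (ii) is related to the classical fact that distinct characteristic functions can agree on an interval (Feller, 1971, Section XV.2). It also uses a smooth cut-off of the Matérn covariance, as in Bachmayr, Cohen and Migliorati (2018).

## 5 Application

The test of Fuentes decomposes $\log f_x(\omega)$ into a location effect, a frequency effect and an interaction. For regular spectra on $\mathbb R^d$, Theorem 1 justifies the intended reading of this decomposition. Stationarity is equivalent to the absence of both the location effect and the interaction. Uniform modulation is equivalent to the absence of the interaction.

For a fixed design, Theorem 3 gives a constant spectrum and a varying one under which Gaussian data have the same distribution. No test of constancy has power above its level against that alternative. Corollary 1 shows that, under fixed smoothness bounds, the interior variation of such alternatives vanishes as the grid both refines and expands.

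Fuentes (2002, Section 2.2) concludes that the mixture (2) cannot be reduced to her spectral representation, because its natural integrand does not factor. The integrand is not determined by the covariance, however, and for compactly supported kernels a reduction exists.

**Proposition 1**

*Let $\kappa\ge0$ be bounded, nonzero and compactly supported, and let $C_1,\dots,C_M$ be Matérn covariances. Then (2) equals (1) on all of $\mathbb R^d$ for infinitely many spatial spectra satisfying B.2, with pairwise disjoint frequency supports. At each frequency, the amplitude is a multiple of one of the functions $\kappa(x-z_i)$.*

In particular, B.2 does not give uniqueness for arbitrary nonstationary covariances.

## 6 Conclusions and final remarks

Under either set of conditions in Section 3, a stationary covariance on $\mathbb R^d$ has only its constant spatial spectrum. Slow variation alone does not give this conclusion, and neither does knowledge of the covariance on a lattice or a bounded region.

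We have not determined whether Theorem 2 extends to $d\ge3$, or whether the exponent $s>1$ is optimal. We also do not know whether two different regular spectra can share a covariance on $\mathbb R^d$ that is not uniformly modulated.

## Appendix: Proofs

Below, $K$ and $c$ are positive constants that may change from line to line. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the $L^2$ norm and inner product. A hat denotes the unitary Fourier transform in $x$, with dual variable $\theta$. For a function of frequency, $\check g(h)=\int e^{ih\cdot\omega}g(\omega)\,d\omega$.

### Two basic inequalities

Suppose that $C$ is stationary with spectral density $f>0$. Put

$$\psi=f^{1/2},\qquad p=1/f,\qquad \delta_x=\phi_x-\psi,\qquad E_x(\omega)=e^{ix\cdot\omega}.$$

The quantity $\gamma(h)=\|E_h\phi_{x+h}-\phi_x\|$ does not depend on $x$, and tends to zero with $h$. Since the amplitudes are nonnegative,

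$$\|\phi_{x+h}-\phi_x\|\le\gamma(h). \tag{3}$$

In particular, we may take $\phi$ jointly measurable.

The families $\{E_x\psi\}$ and $\{E_x\phi_x\}$ have the same inner products, and the first spans a dense subspace of $L^2$. Hence there is an isometry $V$ of $L^2$ with $V(E_x\psi)=E_x\phi_x$. Put $U=V-I$, so that $U(E_x\psi)=E_x\delta_x$. From $VV^*\le I=V^*V$ we get

$$\|V^*w\|\le\|w\|,\qquad\|U^*w\|\le\|Uw\|.$$

Let $\chi(x)$ be real and smooth, with all derivatives integrable, and put $w_\xi=\hat\chi(\xi-\cdot)$. For a real family $u_x(\omega)=(2\pi)^{-d/2}\int k_x(h)e^{-ih\cdot\omega}dh$, define

$$b_u(x,\xi)=(2\pi)^{-d/2}\int k_x(h)\chi(x-h)e^{-ih\cdot\xi}dh=(2\pi)^{-d/2}e^{-ix\cdot\xi}(E_xu_x,w_\xi).$$

Plancherel's theorem gives

$$\|b_u-\chi u\|^2=\iint|k_x(h)|^2\{\chi(x-h)-\chi(x)\}^2\,dh\,dx. \tag{4}$$

For a bounded operator $Q$, the function $x\mapsto(2\pi)^{-d/2}e^{-ix\cdot\xi}(Q(E_x\psi),w)$ has Fourier transform $(\psi\,\overline{Q^*w})(\xi+\theta)$. Taking $Q=V$ and $w=w_\xi$ gives

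$$\int p(\xi+\theta)|\hat b_\phi(\theta,\xi)|^2d\theta\le\|\chi\|^2. \tag{5}$$

Next take $Q=U$ and $w=\psi w_\xi=(2\pi)^{-d/2}\int\chi(x)e^{-ix\cdot\xi}E_x\psi\,dx$. Then $(Uw)(\omega)=\widehat{\chi\delta}(\xi-\omega,\omega)$, and so

$$\int p(\xi+\theta)|\hat b_{\psi\delta}(\theta,\xi)|^2d\theta\le\int|\widehat{\chi\delta}(\xi-\omega,\omega)|^2d\omega. \tag{6}$$

### Proof of Theorem 1

*Proof of part (i):*

A constant spectrum gives a stationary covariance. For the converse, assume that $C$ is stationary.

*Step 1. High frequencies.* Let $\mathrm{Op}(a)$ be the operator with kernel $(2\pi)^{-d}\int e^{i(x-y)\cdot\omega}a(x,\omega)\,d\omega$. We use the following consequence of Hörmander (1985, Theorems 18.1.7 and 18.1.8). If $a\in S^m$ and $b\in S^{m'}$ are real, then $\mathrm{Op}(a)\mathrm{Op}(b)^*$ has a symbol in $S^{m+m'}$. Modulo $S^{m+m'-n}$, that symbol is $ab$ plus a linear combination of the products $\partial_\omega^ia\,\partial_\omega^j\partial_x^{i+j}b$ with $0<|i|+|j|<n$.

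By A.1 and A.2, $\phi\in S^0$ and

$$|\partial_x^i\partial_\omega^j\phi|\le K_{ij}\,\phi\,\langle\omega\rangle^{-|j|}\log^{|i|}(2+|\omega|).$$

The operator $\mathrm{Op}(\phi)\mathrm{Op}(\phi)^*$ has kernel $(2\pi)^{-d}C(x,y)$. Its symbol is therefore a function $f(\omega)$ of frequency alone. Taking $n>\sup\tau$ shows that $f/f_x\to1$ as $|\omega|\to\infty$, for every $x$. Hence $\tau$ is constant and $\phi\in S^{-\tau/2}$. It follows that $f\in S^{-\tau}$ and that $f$ is the spectral density of $C$.

We check that $f$ has no zeros. Let $\chi=\chi_0(\cdot/R)$, where $\chi_0\ge0$ is smooth, nonzero and supported in the unit ball. Computing the variance of $\int\chi(x)e^{-ix\cdot\xi}Z(x)\,dx$ in two ways gives

$$\int|\widehat{\chi\phi}(\xi-\omega,\omega)|^2d\omega=\int|\hat\chi(\xi-\omega)|^2f(\omega)\,d\omega.$$

As $R\to\infty$, the right side is $R^d\{f(\xi)\|\chi_0\|^2+o(1)\}$. For $|\xi-\omega|\le1/R$, the real part of $\widehat{\chi\phi}(\xi-\omega,\omega)$ is at least $cR^d$, by A.2. So the left side is at least $cR^d$, and $f(\xi)>0$. Consequently $f\ge c\langle\omega\rangle^{-\tau}$ everywhere, and $\psi,\delta\in S^{-\tau/2}$.

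Finally, $\mathrm{Op}(\delta)\mathrm{Op}(\phi)^*+\mathrm{Op}(\psi)\mathrm{Op}(\delta)^*=0$. If $\delta\in S^m$, this gives $\delta(\phi+\psi)\in S^{m-\tau/2-1}$, and so $\delta\in S^{m-1}$. Therefore $\delta\in S^{-\infty}$.

*Step 2. A convex weight.* We claim that for a large integer $k$, the weight $W(\omega)=\langle\omega\rangle^{2k}$ satisfies

$$\sum_\pm p(\omega\pm\theta)\{W(\omega\pm\theta)-W(\omega)\}\ge c|\theta|^2\quad\text{for all }\omega,\theta. \tag{7}$$

We may assume $\omega\cdot\theta\ge0$. Put

$$p_\pm=p(\omega\pm\theta),\qquad u=|\theta|^2/\langle\omega\rangle^2,\qquad v=2\,\omega\cdot\theta/\langle\omega\rangle^2.$$

There is a constant $\ell$ with $p_-/p_+\le1+\ell\sqrt u$. For $u\le1/4$ this follows from $|\nabla\log p|\le K/\langle\omega\rangle$. For $u>1/4$ it follows from $p\asymp\langle\omega\rangle^\tau$ and $|\omega-\theta|\le|\omega+\theta|$.

We have $W(\omega\pm\theta)/W(\omega)=(1+u\pm v)^k$. By the binomial theorem and Bernoulli's inequality, the left side of (7) is at least

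$$k\,p_+W(\omega)\left\{u+v+\tfrac{k-1}2v^2+\frac{p_-}{p_+}(u-v)\right\}.$$

If $v\le u$, the expression in braces is at least $u$. If $v>u$, it is at least $2u+\frac{k-1}2v^2-\ell\sqrt u\,v$, which is at least $u$ when $k\ge1+\ell^2/2$. Since $p\ge c$, this proves (7).

*Step 3. The gradient of $\delta$.* From now on let $\chi(x)=\langle x/R\rangle^{-d-1}$, with $R\ge1$. Then

$$|\partial^j\chi|\le K_jR^{-|j|}\chi,\qquad\chi(x-h)\le K\langle h\rangle^{d+1}\chi(x). \tag{8}$$

Write $A\lessapprox B$ if, for all $\epsilon>0$ and $n$, we have $A\le K_{\epsilon,n}(R^\epsilon B+R^{-n})$ for all $R\ge1$. Call a function $\rho(z)$, depending on $R$, *concentrated* if $\int\langle z\rangle^n|\rho|\le K_nR^d$ for every $n$. The region $|z|>R^\epsilon$ then contributes $O(R^{-n})$ to any moment of $\rho$, for every $n$. Hence

$$\int\langle z\rangle^m|\rho|\lessapprox\int|\rho|\quad\text{for every }m. \tag{9}$$

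Put $a=\chi\delta$, $r=b_{\psi\delta}-\psi a$ and $N=\|a\|^2\le KR^d$. The kernels $k_x$ of $\psi\delta_x$ and their $x$-derivatives are Schwartz functions of $h$, uniformly in $x$. By (8), every $x$-derivative of $a$ or $r$ is at most $K_n\chi(x)\langle\omega\rangle^{-n}$ in modulus, for every $n$. Thus $|\hat a|^2$ and $|\hat r|^2$ are concentrated in $(\theta,\omega)$. Also, $\int\chi^2|k_x(h)|^2dx$ is concentrated in $h$. By (4), (8) and (9),

$$\|r\|^2\le KR^{-2}\iint\langle h\rangle^{2d+4}\chi(x)^2|k_x(h)|^2\,dx\,dh\lessapprox R^{-2}N.$$

Define

$$A_1(\xi)=\int p(\xi+\theta)|\hat a(\theta,\xi)|^2d\theta,$$

$$A_2(\xi)=p(\xi)\int|\hat a(\xi-\omega,\omega)|^2d\omega,$$

$$A_3(\xi)=p(\xi)\int p(\xi+\theta)|\hat r(\theta,\xi)|^2d\theta.$$

Dividing (6) by $f(\xi)$ and using Minkowski's inequality gives $\sqrt{A_1}\le\sqrt{A_2}+\sqrt{A_3}$. A change of variables gives $\int A_1=\int A_2$. By (9), $\int A_1\lessapprox N$ and $\int A_3\lessapprox R^{-2}N$. Therefore

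$$\int|A_1-A_2|=2\int(A_1-A_2)_+\le4\int\sqrt{A_1A_3}\lessapprox R^{-1}N.$$

Since $A_1-A_2$ is concentrated, also $\int W|A_1-A_2|\lessapprox R^{-1}N$.

On the other hand, $a$ is real, so $|\hat a|^2$ is even in $\theta$. By (7),

$$\int W(A_2-A_1)=\iint p(\omega+\theta)\{W(\omega+\theta)-W(\omega)\}|\hat a|^2\,d\theta\,d\omega\ge c\|\nabla_xa\|^2.$$

Together with $|\nabla\chi|\le K\chi/R$, this gives

$$\|\chi\nabla_x\delta\|^2\lessapprox R^{-1}N. \tag{10}$$

*Step 4. The gradient controls $\delta$.* Stationarity says that $\check f(h)=\int E_h\phi_{x+h}\phi_x\,d\omega$. Hence

$$|\check f_x(h)-\check f(h)|\le\|\phi_x\|\,\|\delta_{x+h}-\delta_x\|.$$

Put $\rho(h)=\int\chi^2|\check f_x(h)-\check f(h)|^2dx$. Integrating $\nabla_x\delta$ along segments and using (8), we get

$$\rho(h)\le K\langle h\rangle^{2d+4}\|\chi\nabla_x\delta\|^2.$$

Since $f_x-f\in S^{-\infty}$, the function $\rho$ is concentrated. Splitting its integral at $|h|=R^\epsilon$ and using (10) gives $\int\rho\lessapprox R^{-1}N$.

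Now $\delta_x^2\le p\,(f_x-f)^2$, and $\int\chi^2(f_x-f)^2dx$ is concentrated in $\omega$. By (9) and Plancherel's theorem,

$$N\lessapprox\iint\chi^2(f_x-f)^2\,dx\,d\omega=(2\pi)^{-d}\int\rho\lessapprox R^{-1}N.$$

In particular $N\le K(R^{-1/2}N+R^{-1})$, so $N\to0$ as $R\to\infty$. But $N$ is nondecreasing in $R$. Thus $\delta=0$.

*Proof of parts (ii) and (iii):*

If $C$ is uniformly modulated, then $c(x)^2$ is a constant multiple of $\int f_x$. This function is bounded away from zero, and it is bounded with all its derivatives. So $f_x/c(x)^2$ is regular and has a stationary covariance, and part (i) applies. The converse is immediate.

Part (iii) follows from (i), because a stationary covariance is isotropic exactly when its density is radial. ∎

### Proof of Theorem 2

*Step 1. A multiplier.* Put

$$t=\frac{f(\omega)}{f(\omega+\theta)},\qquad m=\min(t,4),\qquad M=\tfrac12\{m(\omega,\theta)+m(\omega,-\theta)\}-1.$$

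We claim that

$$M\ge c\,(m-1)^2,\qquad M\ge c_\Lambda\min(|\theta|^2,1)\ \text{ for }|\omega|\le\Lambda. \tag{11}$$

If $t\ge4$ at $\theta$ or at $-\theta$, then $M\ge1$ and both claims are clear. Otherwise we use the inequality

$$\beta(t-1)\ge t^\beta-1+c(t-1)^2,\qquad0\le t\le4,$$

and average over $\pm\theta$. The average of $t^\beta-1$ is $f(\omega)^\beta/2$ times the second difference of $f^{-\beta}$. By B.1, it is nonnegative, and it is at least $c_\Lambda\min(|\theta|^2,1)$ for $|\omega|\le\Lambda$. This proves (11).

*Step 2. An energy bound.* Let $\chi=\chi_0(\cdot/R)$, where $\chi_0$ is smooth, equals one on the unit ball, and vanishes for $|x|\ge\lambda$. Let $k_x$ be the kernel of $\phi_x$, and put

$$a=\chi\phi,\qquad r=b_\phi-a,\qquad\mathcal E=\iint M|\hat a|^2\,d\theta\,d\omega.$$

Since $|k_x(h)|$ is even in $h$,

$$J:=\operatorname{Re}(r,a)=\tfrac12\iint|k_x(h)|^2\chi(x)\{\chi(x+h)+\chi(x-h)-2\chi(x)\}\,dh\,dx. \tag{12}$$

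Let $K_0$ denote constants that may depend on $\chi_0$. The region $|x|>2\lambda R$ contributes nothing to (12). In (4) it requires $|h|\ge|x|/2$, so by B.2 it contributes at most $K_0\int_{|x|>2\lambda R}|x|^{-2s}dx$, which tends to zero. On $|x|\le2\lambda R$, the factors multiplying $|k_x(h)|^2$ in (4) and (12) are at most $K_0|h|^2/R^2$ in modulus. Because $d\le2$, both $\|r\|^2$ and $J$ stay bounded as $R\to\infty$.

Multiply (5) by $f(\xi)$ and integrate. Since $m\le t$ and $\|\phi_x\|^2=\int f$, we get $\iint m|\hat b_\phi|^2\le\|a\|^2$. On the other hand, $|\hat a|^2$ is even in $\theta$, and so

$$\iint m|\hat b_\phi|^2\ge\|a\|^2+\mathcal E+2J+2\operatorname{Re}\iint(m-1)\,\overline{\hat a}\,\hat r.$$

By (11), the last integral is at most $K\mathcal E^{1/2}\|r\|$ in modulus. Hence

$$\mathcal E\le K(|J|+\|r\|^2), \tag{13}$$

where $K$ depends only on $\beta$. In particular, $\mathcal E$ stays bounded.

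*Step 3. The limit at infinity.* Fix $h$ and $\Lambda$, and put $G(x)=\int_{|\omega|\le\Lambda}(\phi_{x+h}-\phi_x)^2d\omega$. By (11) and Plancherel's theorem,

$$\int G(x)\,dx\le K_{h,\Lambda}\limsup_{R\to\infty}\mathcal E<\infty. \tag{14}$$

By (3), $G$ is uniformly continuous. So $G(x)\to0$ as $|x|\to\infty$.

Inequality (3) also gives $\|(E_h-1)\phi_x\|\le2\gamma(h)$. The functions $\check f_x$ are therefore equicontinuous at zero, and the measures $f_x\,d\omega$ are tight. With B.2 and Rellich's theorem, this makes $\{\phi_x\}$ relatively compact in $L^2$. Tightness and $G\to0$ give $\|\phi_{x+h}-\phi_x\|\to0$ as $|x|\to\infty$.

Let $\phi_*$ be any limit of $\phi_x$ along a sequence tending to infinity. Passing to the limit in $\check f(h)=\int E_h\phi_{x+h}\phi_x$ gives $\phi_*^2=f$, so $\phi_*=\psi$. Thus $\phi_x\to\psi$ in $L^2$. By B.2 and interpolation, the convergence also holds in $H^1$.

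*Step 4. A logarithmic cut-off.* On $|x|\le2\lambda R$, replace $k_x$ in (4) and (12) by the kernel $k$ of $\psi$. The error is at most

$$K_0R^{-2}\int_{|x|\le2\lambda R}\|\phi_x-\psi\|_{H^1}\,dx\to0.$$

After this replacement, both expressions are bounded in modulus by

$$\int|k(h)|^2\|\chi(\cdot-h)-\chi\|^2dh\le R^{d-2}\|\nabla\chi_0\|^2\int|h|^2|k(h)|^2dh.$$

For (12), this uses the identity

$$\int\chi\,\{\chi(\cdot+h)+\chi(\cdot-h)-2\chi\}\,dx=-\|\chi(\cdot-h)-\chi\|^2.$$

Now (13) and (14) give $\int G\le K'_{h,\Lambda}\|\nabla\chi_0\|^2$, with a constant independent of $\chi_0$. For $d\le2$, $\|\nabla\chi_0\|$ can be made arbitrarily small. As in the classical Liouville theorem, take a smoothed version of $\min\{1,(1-\log|x|/\log\lambda)_+\}$ with $\lambda$ large. So $G=0$ for all $h$ and $\Lambda$. Hence $\phi_x$ is constant, and it equals $\psi$. ∎

### Proof of Corollary 1

By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $f^{(n)}_{x_n+\cdot}$ and $f^{(n)}_{y_n+\cdot}$ converge, locally uniformly with all derivatives, to regular spectra $f'$ and $f''$. All these spectra are bounded by one integrable function of $\omega$. Their covariances therefore converge locally uniformly, to $C'$ and $C''$.

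The translated grids become dense in $\mathbb R^d$. The hypothesis then gives $C'(x+h,x)=C''(y+h,y)$ for all $x,y,h$. So $C'$ and $C''$ are stationary and equal, and Theorem 1 gives $f'_0=f''_0$. Dominated convergence completes the proof. ∎

### Proof of Theorem 3

Let $f$ be the density of $C_0$, and put $\tau=2\nu+d$. We use two elementary facts.

First, let $\mu$ be a Schwartz function with integral one, and put $\mu_R=R^d\mu(R\,\cdot)$. The mean value theorem and the inequality $\langle\omega\rangle\le\sqrt2\langle\omega-\xi\rangle\langle\xi\rangle$ give

$$|\partial^j(f*\mu_R-f)|\le K_jR^{-1}\langle\omega\rangle^{-\tau-|j|},\qquad R\ge1. \tag{15}$$

Second, suppose that $\check g$ vanishes for $|h|>\lambda$. Let $P$ be smooth with period $2\pi/L$ in each coordinate and mean $\bar P$. Expanding $P$ in a Fourier series gives

$$\int e^{ih\cdot\omega}gP\,d\omega=\bar P\,\check g(h)\qquad\text{for }|h|<L-\lambda. \tag{16}$$

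Write $c_x=\cos(\pi x_1/T)$ and $s_x=\sin(\pi x_1/T)$.

*Proof of part (i):*

Choose a smooth, even, compactly supported $P\ge0$ with $[P]=1$. For $j=1,2,3$, put

$$P_j=\tfrac12\{P(\cdot-\xi_j)+P(\cdot+\xi_j)\},$$

where the points $\xi_j\in(2\pi/\Delta)\mathbb Z^d$ are chosen so that the six supports are disjoint. Then $[P_j]=1$ and $P_j\le1/2$. Also $B:=[P_1^2]=[P_2^2]\le1$.

Take an even $g_*(\omega)\in S^{-\tau}$, with $g_*\ge c\langle\omega\rangle^{-\tau}$, that equals one on the supports of $P_1$ and $P_2$. Choose $\varepsilon>0$ with $\varepsilon^2([g_*]+1)\le[f]$. Define

$$q=\tfrac12\varepsilon^2\cos^2(T\omega_1)\sum_\pm B(\omega\pm\pi\mathbf u/T),$$

$$g=\varepsilon^2g_*+P_3\,([f]-\varepsilon^2[g_*]-q),$$

$$\phi_x=\sqrt g+\varepsilon\cos(T\omega_1)\,(P_1c_x+P_2s_x).$$

Then $g\ge\varepsilon^2g_*$ and $\phi_x\ge\sqrt g/2$. The spectrum $\phi_x^2$ is regular and has scale $T$. With $h=x-y$,

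$$[\phi_x\phi_y]=[g]+\varepsilon^2\cos(T\omega_1)(c_x+s_x+c_y+s_y)+\varepsilon^2B\cos^2(T\omega_1)\cos(\pi h_1/T).$$

For lattice points, $C(x,y)$ is the integral of this expression against $e^{ih\cdot\omega}$ over one period. The middle term can contribute only if $h=\pm T\mathbf u$, and then its coefficient is zero. The last term contributes the same amount as $q$. Since $[g]+q=[f]$, we obtain $C(x,y)=C_0(h)$.

Finally, $[f_0]-[f_{T\mathbf u}]=4\varepsilon^2\cos(T\omega_1)$, and $\varepsilon$ does not depend on $T$.

*Proof of part (ii):*

Take an even $\mu$ such that $\check\mu$ is smooth, compactly supported and equal to one on the unit ball. Let $\eta$ be a nonzero, real, even Schwartz function with $\check\eta$ compactly supported. Define

$$\mathcal Tg=\tfrac14\,\mu_R*\sum_\pm(g\eta^2)(\cdot\pm\pi\mathbf u/T).$$

With respect to the norm $\sup|g|/f$, this operator has norm at most $K\sup\eta^2$, uniformly in $R,T\ge1$. Fix $\eta$ so small that this is at most $1/4$ and $|\eta|\le1/4$.

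By (15), we can choose $R\ge\operatorname{diam}D$ with $|f*\mu_R-f|\le f/8$. The equation $g+\mathcal Tg=f*\mu_R$ then has an even solution with $f/2\le g\le3f/2$. The function $\mathcal Tg$ is Schwartz, so $g\in S^{-\tau}$. Moreover, $\check g$ is compactly supported. Put

$$\phi_x=\sqrt g\,\big[1+\eta\,\{c_x\cos(L\omega_1)+s_x\cos(2L\omega_1)\}\big].$$

The spectrum $\phi_x^2$ is regular and has scale $T$. For large $L$, apply (16) to $g$, $g\eta$ and $g\eta^2$. For $x,y\in D$ and $h=x-y$, this gives

$$C(x,y)=\check g(h)+\tfrac12\cos(\pi h_1/T)\int e^{ih\cdot\omega}g\eta^2d\omega=\int e^{ih\cdot\omega}(g+\mathcal Tg)\,d\omega=C_0(h).$$

Also $f_0-f_{T\mathbf u}=4g\eta\cos(L\omega_1)$. Its $L^1$ norm is at least $4\int g|\eta|\cos^2(L\omega_1)$. As $L\to\infty$, this tends to $2\int g|\eta|\ge\int f|\eta|$.

*Proof of part (iii):*

Let $v\ge0$ be smooth, even and supported in the unit ball, with $\|v\|=1$. Put

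$$v_T=T^{-d/2}v(\cdot/T),\qquad\mu=|\hat v|^2,\qquad\zeta(h)=\int v_T(z)v_T(z+h)\,dz.$$

Then $g=f*\mu_T$ is positive, and $\check g=C_0\zeta$ vanishes for $|h|\ge2T$.

Let $C_T=C_0\zeta^2$. Its density is $f*(\mu*\mu)_T$. For $1/\tau<\beta<1$, the Hessian of $f^{-\beta}$ is at least $c\langle\omega\rangle^{\beta\tau-2}I$. By (15), replacing $f$ by this density changes the Hessian by $O(T^{-1})\langle\omega\rangle^{\beta\tau-2}$. So B.1 holds for large $T$.

Let $L=5T$. The function $\sigma(t)=\log\tan^2(Lt/2)$ is even, has period $2\pi/L$, and maps $(0,\pi/L)$ diffeomorphically onto $\mathbb R$. Put

$$z(\omega)=(\sigma(\omega_1),\dots,\sigma(\omega_d)),\qquad w(\omega)=\prod_j\frac\pi L|\sigma'(\omega_j)|,$$

$$\phi_x=\sqrt{gw}\;v_T(x-z(\omega)).$$

This amplitude vanishes near the singularities of $z$. It is therefore $\sqrt g$ times a periodic function of $\omega$ that is smooth in $(x,\omega)$. Hence its Sobolev norms are locally bounded in $x$.

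By a change of variables, the periodic function $w\,v_T(x-z)\,v_T(y-z)$ has mean $\zeta(x-y)$. For $|x-y|<2T$, (16) gives $C(x,y)=C_T(x-y)$. For $|x-y|\ge2T$, we have $\phi_x\phi_y=0$, and both covariances vanish. The same computation gives $\int|\nabla_x\phi_x|^2d\omega=C_0(0)\|\nabla v\|^2/T^2$. ∎

### Proof of Proposition 1

Take $\mu$ as in the proof of Theorem 3(ii), and let $g_i$ be the density of $C_i$ convolved with $\mu_R$. Choose $R$ larger than the diameter of the support of $\kappa$. By (15), we may take $R$ so large that each $g_i$ is at least half the corresponding density.

Let $P_1,\dots,P_M\ge0$ be smooth, even and $(2\pi/L)$-periodic, with disjoint supports and mean square one. Put

$$\phi_x=\sum_{i=1}^M\kappa(x-z_i)\sqrt{g_i}\,P_i.$$

Condition B.2 holds, and the cross terms in $\phi_x\phi_y$ vanish. The $i$th remaining term is zero unless $|x-y|\le R$. In that range, for $L$ large, (16) gives $\int e^{i(x-y)\cdot\omega}g_iP_i^2\,d\omega=C_i(x-y)$. This proves (2).

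The required size of $L$ does not depend on the $P_i$. We can therefore choose infinitely many such $M$-tuples with pairwise disjoint supports. ∎
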